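# Splitting the Spectrum of a Kernel Covariance Difference: Eigenvalue Error Õ(1/r) at the Cost of r Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

PromptSplit compares two prompt-guided generative models through the spectrum of a difference of kernel covariance operators. Its main theorem bounds the eigenvalue error of $r$ random Fourier features by $O(r^{-1/2})$. We give an estimator with the same order of cost, namely $O(Nr)$ kernel evaluations and $O(Nr^2)$ operations on $N$ samples, that recovers every eigenvalue to error $\widetilde O(1/r)$. It also satisfies the Euclidean bound of PromptSplit with smaller constants, applies to every normalized kernel, and recovers gapped leading eigenspaces with squared error $\widetilde O(1/r^2)$. Up to logarithms, the eigenvalue rate is optimal among algorithms that read $O(r)$ kernel columns. Neither random Fourier features nor Nyström projection attains it. A second estimator has error $\widetilde O(r^{-3/4})$ using only $O(r^2)$ kernel evaluations, for any $N$.

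## 1 Introduction

Two generative models with similar quality scores can respond very differently to particular groups of prompts. Lotfian, Jalali and Farnia [1] locate these groups through the eigendecomposition of

$$\Lambda=\widehat C_{T\otimes X}-\eta\,\widehat C_{T\otimes Y},$$

a weighted difference of the models' joint prompt–output kernel covariances. Exact computation is cubic in the total sample size $N$, so they use $r$ random features. Their Theorem 1 states that the resulting eigenvalue vector $\widetilde{\boldsymbol\lambda}$ satisfies, with probability at least $1-\delta$,

$$\|\widetilde{\boldsymbol\lambda}-\boldsymbol\lambda(\Lambda)\|_2\le\sqrt{\frac{8+8\eta^2}{r}}\Bigl(1+\sqrt{2\log\tfrac1\delta}\Bigr).\tag{1}$$

Their abstract announces a deviation of $O(1/r^2)$, which does not follow from (1), even after squaring.

An $r$-dimensional proxy has room for every eigenvalue larger than $(1+\eta)/r$ in magnitude, but (1) resolves only those above the scale $r^{-1/2}$. This suggests a question: *can the same computation resolve all disagreement modes down to the scale $1/r$?*

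For a single covariance operator, the Nyström method already does so. A difference is harder. A direction with little variance can still couple to a dominant direction and create a large eigenvalue. We show that, as a result, projection onto any $r$ samples can have error of order $r^{-1/2}$.

We answer the question by estimating this coupling. For a Nyström projector $P$, we keep both $P\Lambda P$ and the block $(I-P)\Lambda P$. Only the Gram matrix of that block affects the spectrum. Its symmetry allows each entry to be estimated in two ways, and we choose the less noisy way recursively. The guarantees compare as follows, with dependence on $\eta$ and $\delta$ suppressed.

| Method | Kernel or feature evaluations | Operations | Error of each eigenvalue |
|---|---|---|---|
| Fourier features [2] | $O(Nr)$ | $O(Nr^2)$ | $O((\log N/r)^{1/4})$ |
| Fourier features [1] | $O(Nr)$ | $O(Nr^2)$ | $O(r^{-1/2})$ |
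| **Theorem 1** | $O(Nr)$ | $O(Nr^2)$ | $\widetilde O(r^{-1})$ |
| Subsampling, as in [6] | $O(r^2)$ | $O(r^3)$ | $O(r^{-1/2})$ |
| **Theorem 2** | $O(r^2)$ | $O(r^3)$ | $\widetilde O(r^{-3/4})$ |

Our contributions are (i) a proof that the standard approximations stop at $r^{-1/2}$, (ii) an estimator with error $\widetilde O(1/r)$ that also satisfies (1), (iii) matching lower bounds, and (iv) an estimator that beats $r^{-1/2}$ at a cost independent of $N$.

## 2 Related Works

**Spectral comparison of generative models.** Kernel covariance differences were used for novelty detection in [3]. FINC [2] approximates them with random Fourier features [4] and proves a fourth-root error bound. It identifies the asymmetry of the associated kernel matrix as the main difficulty. PromptSplit [1] states (1), and KODA [5] uses similar joint features to compare representations. Our estimators sample data points and do not need shift invariance.

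**Eigenvalues from samples.** Concentration in Hilbert–Schmidt norm gives Euclidean eigenvalue error $O(r^{-1/2})$ from $r$ samples [6]. We use this standard argument for the Euclidean part of our theorems. Principal submatrix methods [7, 8, 9] estimate all eigenvalues of a symmetric matrix to normalized error $\varepsilon$, the best of them with $\widetilde O(\varepsilon^{-4})$ entries. For covariance differences, Theorem 2 uses $\widetilde O(\varepsilon^{-8/3})$.

**Column sampling.** Projecting out $r$ random landmarks leaves a covariance of norm $\widetilde O(1/r)$ [10, 11]. For bounded positive semidefinite matrices, $\widetilde O(1/\varepsilon)$ columns yield an approximate top eigenvector [8]. For general bounded symmetric matrices, approximating the leading eigenvector requires $\Omega(N/\varepsilon^2)$ entries [12]. Theorem 1 obtains the positive semidefinite rate for the entire spectrum of an indefinite covariance difference.

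**Borrowed techniques.** Retaining $(I-P)\Lambda P$ amounts to one block Lanczos step. Our halving into L-shaped blocks resembles the matrix decomposition of Le, Levina and Vershynin [13]. Section 5 uses multilevel Monte Carlo [14] and the classical device of multiplying independent estimates to remove a quadratic bias.

## 3 Preliminaries

### 3.1 Joint Kernels and the Covariance Difference

Let $\mathcal D_X$ and $\mathcal D_Y$ contain $n$ and $m$ prompt–output pairs. List them as $z_1,\dots,z_N$, where $N=n+m$. Let $G$ be their Gram matrix under a positive semidefinite kernel with $k(z,z)=1$, such as the product kernel of [1]. Choose unit vectors $\phi_i\in\mathbb R^N$ with $\langle\phi_i,\phi_j\rangle=G_{ij}$. For $\eta>0$,

$$\Lambda=\sum_{i=1}^N w_i\phi_i\phi_i^\top,\qquad w_i=\begin{cases}1/n,&i\le n,\\-\eta/m,&i>n.\end{cases}$$

We write $\boldsymbol\lambda(\cdot)\in\mathbb R^N$ for the eigenvalues in nonincreasing order, including zeros. The matrices $\Lambda$, $\operatorname{diag}(w)G$ and the block matrix $K_{X,\eta Y|T}$ of [1] have the same eigenvalues.

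An unmarked norm is the Euclidean or operator norm. We set $\operatorname{sym}Z=(Z+Z^\top)/2$, and $\widetilde O$ hides powers of $\log(r/\delta)$. Costs are in exact arithmetic, with unit-cost sampling and cubic-cost eigendecomposition. For Gaussian and linear kernels, a kernel evaluation has the same order of cost as a random feature evaluation.

### 3.2 Signed Samples and Concentration

A *sample* is a pair $(\sigma,\phi)=(\operatorname{sign}w_i,\phi_i)$, where $i$ is drawn with probability $|w_i|/(1+\eta)$. All samples are independent. Define

$$L=\frac{\Lambda}{1+\eta}=\mathbb E[\sigma\phi\phi^\top],\qquad C=\mathbb E[\phi\phi^\top].$$

Then $-C\preceq L\preceq C$ and $\operatorname{tr}C=1$. The next lemma collects two standard consequences of the matrix Bernstein inequality.

**Lemma 1.** *Let $u,v$ be possibly dependent random vectors of norm at most one. Let $\gamma>0$ and $\ell\ge10$, and let $\widehat{\mathbb E}$ average over $q\ge\ell/\gamma$ independent copies. Each conclusion below fails with probability at most $8(1+2/\gamma)e^{-\ell/10}$.*

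*(a) For $\Sigma=\mathbb E uu^\top$ and $\widehat\Sigma=\widehat{\mathbb E}uu^\top$, we have $\Sigma\preceq2\widehat\Sigma+\gamma I$ and $\widehat\Sigma\preceq(3\Sigma+\gamma I)/2$.*

*(b) If $\mathbb E[\|v\|^2uu^\top]\preceq\gamma I$ and $\mathbb E[\|u\|^2vv^\top]\preceq\gamma I$, then $\|\widehat{\mathbb E}uv^\top-\mathbb Euv^\top\|\le\sqrt{\gamma\ell/q}$.*

*Proof.* See Appendix A.1.

If $P$ projects onto the span of $q$ sampled features, called *landmarks*, part (a) gives the familiar Nyström bound

$$\|(I-P)C(I-P)\|\le\gamma.\tag{2}$$

## 4 Method

### 4.1 Limits of Fourier Features and Nyström Projection

The proof of (1) in [1] applies the Hoffman–Wielandt inequality to $K_{X,\eta Y|T}$, which in general is not normal. For $n=m=\eta=1$, this matrix is $\left(\begin{smallmatrix}1&c\\-c&-1\end{smallmatrix}\right)$, and its eigenvalues $\pm\sqrt{1-c^2}$ are not Lipschitz in $c$. We therefore do not rely on (1). The next proposition confirms its rate in mean square and shows that a better rate requires a different estimator.

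**Proposition 1.** *(a) For a continuous normalized shift-invariant kernel and $r$ independent Fourier frequencies,*

$$\mathbb E\|\widetilde{\boldsymbol\lambda}-\boldsymbol\lambda(\Lambda)\|_2^2\le 2(1+\eta)^2/r.$$

*For the Gaussian kernel on two distinct points, $\sqrt r(\widetilde\lambda_1-\lambda_1(\Lambda))$ has a nondegenerate normal limit.*

*(b) For every $r$, there is an instance with $\eta=1$ such that $\lambda_1(\Lambda)-\lambda_1(P\Lambda P)\ge 1/(10\sqrt r)$ whenever $P$ projects onto the span of at most $r$ of the $\phi_i$.*

*Proof.* See Appendix A.2.

### 4.2 Estimating a Symmetric Cross-Moment

Suppose that $H=\mathbb E[ab^\top]$, where $\|a\|,\|b\|\le1$ and $\mathbb Eaa^\top\preceq I/s$. A plain average of $s$ copies can have error $s^{-1/2}$. This happens when $b$ is a fixed unit vector and $a$ is uniform on the sphere of $\mathbb R^s$.

However, at most half of the column directions can be this noisy. If $H$ is symmetric, the other columns also determine the corresponding rows. What remains is a problem of half the dimension.

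> **Algorithm 1: Symmetric averaging**
>
> **Input:** a projector $U_0$, independent copies of a pair $(a,b)$ in its range, and a batch size $q$.
>
> For $i=0,1,\dots$, while $d_i=\operatorname{rank}U_i>0$:
> 1. From $q$ fresh copies, form $\widehat\Sigma_i=\widehat{\mathbb E}[\|U_ia\|^2\,U_ibb^\top U_i]$ on the range of $U_i$.
> 2. Let $W_i$ project onto eigenvectors for its $\lceil d_i/2\rceil$ smallest eigenvalues. Set $U_{i+1}=U_i-W_i$.
> 3. From $q$ further copies, form $\widehat H_i=\widehat{\mathbb E}[U_iab^\top W_i]$.
>
> **Output:** $\widehat H=\operatorname{sym}\sum_i(2U_{i+1}+W_i)\widehat H_i$.

**Proposition 2.** *Let $s\ge1$ and $\ell\ge10$ be integers with $\operatorname{rank}U_0<2^\ell$. Suppose that $\|a\|,\|b\|\le1$, that $\mathbb Eaa^\top\preceq I/s$, and that $H=\mathbb Eab^\top$ is symmetric. With $q=\ell s$, Algorithm 1 uses at most $2\ell^2s$ copies. With probability at least $1-72\ell se^{-\ell/10}$,*

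$$\|\widehat H-H\|\le6\sqrt\ell/s.$$

*Proof.* See Appendix A.3.

### 4.3 The Estimator and Its Guarantee

For a landmark projector $P$, put

$$Q=I-P,\qquad A=PLP,\qquad B=QLP,\qquad M=B^\top B.$$

By (2), the block $QLQ$ is negligible, and $A$ can be computed exactly. Computing $M$ exactly would take $N^2$ kernel evaluations, but $B^\top\phi$ requires only the kernel column of $\phi$.

The spectrum depends on a square root of $M$, so small eigenvalues of $M$ need greater absolute accuracy than large ones. We therefore apply Algorithm 1 on nested subspaces on which $B$ is successively smaller. Set

$$\ell=\Bigl\lceil10\log\frac{30r}\delta\Bigr\rceil,\qquad s=\Bigl\lfloor\frac r{3\ell^3}\Bigr\rfloor,\qquad\rho=\frac{210(1+\eta)\ell^4}{r}.$$

> **Algorithm 2: Spectrum from $3r$ kernel columns**
>
> If $s=0$, set $\widehat\Lambda=0$ and go to step 5.
> 1. Draw $\ell s$ landmarks. Compute $A$ and all $P\phi_i$ in an orthonormal basis of their span.
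> 2. Put $\Pi_0=P$, $\tau_j=2^{-j}$ and $\varepsilon=6\sqrt\ell/s$. Let $\kappa$ be the least $j\ge0$ with $\tau_j<8\varepsilon$.
> 3. For $j=0,\dots,\kappa-1$, run Algorithm 1 with $U_0=\Pi_j$, $q=\ell s$ and
> $$a=\tau_j^{-1}\sigma\,\Pi_jB^\top\phi,\qquad b=\Pi_j\phi.$$
> Let $Y_j$ be $\tau_j$ times its output. Within the range of $\Pi_j$, let $\Pi_{j+1}$ be the spectral projector of $Y_j$ for $(-\infty,\tau_j^2/8]$. Set $\Delta_j=\Pi_j-\Pi_{j+1}$.
> 4. In the landmark basis, form
> $$S=\sum_{j<\kappa}(\Delta_jY_j\Delta_j)^{1/2},\qquad\widehat\Lambda=(1+\eta)\begin{pmatrix}A&S\\S&0\end{pmatrix}.$$
> 5. Pad the eigenvalues of $\widehat\Lambda$ with zeros and sort them to obtain $\boldsymbol\lambda^*\in\mathbb R^N$.
> 6. Draw $r$ points uniformly with replacement from each dataset, and form their covariance difference $\Lambda_{\rm sub}$. Let $\widehat\lambda_i$ be the point of $[\lambda_i^*-\rho,\lambda_i^*+\rho]$ nearest to $\lambda_i(\Lambda_{\rm sub})$.

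**Theorem 1.** *Let the kernel be normalized, $1\le r\le N$ and $0<\delta<1$. Algorithm 2 reads at most $3r$ columns of $G$ and uses $O(Nr^2)$ operations. The matrix $\widehat\Lambda$ has order at most $r$, and $\widehat{\boldsymbol\lambda}$ has at most $3r$ nonzero entries. With probability at least $1-\delta$, the following statements hold together.*

*(a) There is a linear isometry $J$ with $\|\Lambda-J\widehat\Lambda J^\top\|\le\rho$.*

*(b) The eigenvalue estimates satisfy*

$$\|\widehat{\boldsymbol\lambda}-\boldsymbol\lambda(\Lambda)\|_\infty\le2\rho=O\Bigl(\frac{(1+\eta)\log^4(2r/\delta)}r\Bigr),\tag{3}$$

$$\|\widehat{\boldsymbol\lambda}-\boldsymbol\lambda(\Lambda)\|_2\le\sqrt{\frac{1+\eta^2}r}\Bigl(1+\sqrt{\log\tfrac2\delta}\Bigr).\tag{4}$$

*(c) Suppose that $g=\lambda_k(\Lambda)-\max\{\lambda_{k+1}(\Lambda),0\}\ge4\rho$. Let $(x_i,y_i)$, for $i\le k$, be leading orthonormal eigenvectors of $\widehat\Lambda$, with eigenvalues $\mu_i$. Then the vectors $v_i=x_i+(1+\eta)Bx_i/\mu_i$ are linearly independent. The largest principal angle $\theta$ between their span and the leading $k$-dimensional eigenspace of $\Lambda$ satisfies $\sin\theta\le4\rho/g$. Their expansions in $\phi_1,\dots,\phi_N$ can be computed within the stated cost.*

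*Proof.* See Appendix A.4.

The right side of (4) is smaller than that of (1) for every $r$, $\eta$ and $\delta$. Interpolation between (3) and (4) gives

$$\|\widehat{\boldsymbol\lambda}-\boldsymbol\lambda(\Lambda)\|_p=\widetilde O\bigl((1+\eta)\,r^{-1+1/p}\bigr),\qquad 2\le p\le\infty.$$

For every $p>2$, this improves the exponent supplied by (1). The next result shows in what sense these exponents are optimal.

**Proposition 3.** *(a) Let $n$ be a multiple of $60r$. No algorithm that sees only $3r$ columns of $G$, even adaptively chosen ones, estimates $\lambda_1(\Lambda)$ to error below $1/(120r)$ with probability $2/3$ on every instance.*

*(b) There is an instance for which every vector with at most $3r$ nonzero entries has $p$-norm error at least $r^{-1+1/p}/6$, for all $1\le p\le\infty$.*

*Proof.* See Appendix A.5.

## 5 Estimation at a Cost Independent of the Sample Size

For very large datasets, reading complete kernel columns is itself expensive. We instead estimate $B$ twice, independently, and count the eigenvalues above each threshold through a Schur complement.

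In this section $s$ is a power of $16$, and we reset the parameters to

$$\varepsilon=s^{-3/4},\qquad\ell=\lceil10\log(1000s)\rceil,\qquad p_j=2^j\sqrt s\quad(0\le j\le h=\log_2\sqrt s).$$

Let $\mathcal T=\varepsilon(\mathbb Z+\frac12)\cap[-1,1]$. Each occurrence of $L[q]$ denotes the average of $\sigma\phi\phi^\top$ over $q$ fresh samples.

> **Algorithm 3: Eigenvalue counts**
> 1. Draw $\ell s$ landmarks, and let $P_j$ project onto the span of the first $\ell p_j$. Put $P=P_0$, $Q=I-P$, $\Delta_j=P_{j+1}-P_j$ for $j<h$, and $\Delta_h=I-P_h$.
> 2. Form $\widehat A=PL[\ell s^{3/2}]P$ and $\widehat D=QL[\ell s]Q$. Round the eigenvalues of $\widehat D$ to the nearest multiples of $\varepsilon$, obtaining an operator $\overline D$ on the range of $Q$.
> 3. With separate samples, form two copies $B_1,B_2$ of $\sum_{j=0}^h\Delta_jL[\ell s^2/p_j]P$.
> 4. For each $t\in\mathcal T$, output $c(t)$: the number of eigenvalues of $\overline D$ above $t$, plus the number of positive eigenvalues of
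> $$\widehat A-tP+\operatorname{sym}\bigl(B_1^\top(t-\overline D)^{-1}B_2\bigr).$$

**Theorem 2.** *Let the kernel be normalized, $r\ge1$ and $0<\delta<1$. An estimator based on Algorithm 3 uses $O(r^2)$ kernel evaluations and $O(r^3)$ operations to return a piecewise constant description of a vector $\widehat{\boldsymbol\lambda}\in\mathbb R^N$. With probability at least $1-\delta$, this vector satisfies (4) and*

$$\|\widehat{\boldsymbol\lambda}-\boldsymbol\lambda(\Lambda)\|_\infty\le\frac{208(1+\eta)\log^{3/2}(3r/\delta)}{r^{3/4}}.$$

*Proof.* See Appendix A.6.

Using Theorem 2 with parameter $\lfloor(Nr^2)^{1/3}\rfloor$ stays within $O(Nr)$ evaluations and $O(Nr^2)$ operations. Hence, for fixed $\eta$, the computational budget of PromptSplit suffices to estimate every eigenvalue to error

$$\widetilde O\bigl(\min\{r^{-1},\,N^{-1/4}r^{-1/2}\}\bigr).$$

This is consistent with Proposition 3, because Algorithm 3 reads parts of many columns.

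## 6 Conclusion

The spectrum of a kernel covariance difference can be resolved to $\widetilde O(1/r)$ at the cost of $r$ random features, with no assumption on eigenvalue decay or gaps. The improvement holds in every $p$-norm with $p>2$. For $p=2$ it is a constant factor, which is all that an estimate with $O(r)$ nonzero entries allows.

Our results are theoretical. We have not optimized constants or logarithms, and (3) is not numerically informative at the values of $r$ used in the experiments of [1]. We also do not prove a lower bound matching Theorem 2.

## References

[1] M. Lotfian, M. Jalali, F. Farnia. PromptSplit: Revealing prompt-level disagreement in generative models. arXiv:2602.04009.

[2] J. Zhang, M. Jalali, C. T. Li, F. Farnia. Unveiling differences in generative models: A scalable differential clustering approach. CVPR, 2025.

[3] J. Zhang, C. T. Li, F. Farnia. An interpretable evaluation of entropy-based novelty of generative models. ICML, 2024.

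[4] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[5] Y. Wu, M. Jalali, F. Farnia. KODA: Contrastive representation comparison and alignment for vision-language foundation models. arXiv:2606.04180.

[6] L. Rosasco, M. Belkin, E. De Vito. On learning with integral operators. JMLR, 2010.

[7] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, A. Ray. Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647.

[8] W. Swartworth, D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. SODA, 2025.

[9] N. Menand, E. Waingarten, D. P. Woodruff. Dimension-free $\ell_2^2$-sampling algorithms for eigenvalue estimation. arXiv:2612.02178.

[10] A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. NeurIPS, 2015.

[11] C. Musco, C. Musco. Recursive sampling for the Nyström method. NeurIPS, 2017.

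[12] R. Bhattacharjee, C. Musco, D. Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840.

[13] C. M. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. Random Structures & Algorithms, 2017.

[14] M. B. Giles. Multilevel Monte Carlo methods. Acta Numerica, 2015.

[15] J. A. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.

[16] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[17] W. Kahan. Spectra of nearly Hermitian matrices. Proceedings of the AMS, 1975.

## Appendix A: Proofs

We use four classical inequalities for symmetric matrices $X,Y$, all found in [16].

- **Weyl:** $\|\boldsymbol\lambda(X)-\boldsymbol\lambda(Y)\|_\infty\le\|X-Y\|$.
- **Hoffman–Wielandt:** $\|\boldsymbol\lambda(X)-\boldsymbol\lambda(Y)\|_2\le\|X-Y\|_F$.
- **Square roots:** if $X,Y\succeq0$, then $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$.
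- **Davis–Kahan:** if $E$ and $F$ project onto invariant subspaces of $X$ and $Y$ with eigenvalues at most $t$ and at least $t+g$, respectively, where $g>0$, then $\|EF\|\le\|X-Y\|/g$.

### A.1 Proof of Lemma 1

Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i^2\preceq V\preceq\nu I$. For $t\ge\sqrt\nu+R/3$, the intrinsic Bernstein inequality [15, Theorem 7.7.1] gives

$$\Pr\Bigl\{\Bigl\|\sum_iX_i\Bigr\|\ge t\Bigr\}\le8\Bigl(1+\frac{\operatorname{tr}V}\nu\Bigr)\exp\Bigl(-\frac{t^2}{2\nu+2Rt/3}\Bigr).$$

To obtain this form, raise the top eigenvalue of $V$ to $\nu$ and apply that theorem to both signs.

For (a), let $u'=(\Sigma+\gamma I)^{-1/2}u$ and $\Sigma'=\mathbb Eu'u'^\top$. Then $\|u'\|^2\le1/\gamma$, $\Sigma'\preceq I$ and $\operatorname{tr}\Sigma'\le1/\gamma$. Take

$$X_i=(u_i'u_i'^\top-\Sigma')/q,\qquad R=\nu=1/(\gamma q)\le1/\ell,\qquad V=\nu\Sigma',\qquad t=\tfrac12.$$

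The exponent is at most $-3\ell/28$. Outside the exceptional event, $\pm(\widehat\Sigma-\Sigma)\preceq(\Sigma+\gamma I)/2$, which gives (a).

For (b), center the matrices $q^{-1}\left(\begin{smallmatrix}0&uv^\top\\vu^\top&0\end{smallmatrix}\right)$. Take $R=2/q$, $\nu=\gamma/q$ and

$$V=q^{-1}\operatorname{diag}\bigl(\mathbb E\|v\|^2uu^\top,\ \mathbb E\|u\|^2vv^\top\bigr).$$

Then $\operatorname{tr}V/\nu\le2/\gamma$. For $t=\sqrt{\gamma\ell/q}\le\gamma$, the exponent is at most $-3\ell/10$. In both parts, $\gamma q\ge\ell\ge10$ ensures the required lower bound on $t$. ∎

### A.2 Proof of Proposition 1

**(a)** The matrix $G_\omega=[\cos\langle\omega,z_i-z_j\rangle]_{ij}$ is positive semidefinite, has unit diagonal and has mean $G$. We may assume that $G$ is invertible: replace $G_\omega$ by $(1-\alpha)G_\omega+\alpha I$, and let $\alpha\downarrow0$ using bounded convergence.

Take the $\phi_i$ to be the columns of $G^{1/2}$, and put $\Gamma=G^{-1/2}G_\omega G^{-1/2}$. Then $\Gamma\succeq0$, $\mathbb E\Gamma=I$ and $\phi_i^\top\Gamma\phi_i=1$. Write $\Lambda=U|\Lambda|$, with $U$ orthogonal and commuting with $\Lambda$. Let $\overline\Gamma$ be the average of $r$ copies of $\Gamma$. By cyclic permutation of factors, the real vector $\widetilde{\boldsymbol\lambda}$ is the spectrum of

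$$Z=U|\Lambda|^{1/2}\overline\Gamma|\Lambda|^{1/2}.$$

Choose an orthonormal basis in which $Z$ is upper triangular. Hoffman–Wielandt, applied to $\Lambda$ and the diagonal of $Z$, gives Kahan's inequality [17]:

$$\|\widetilde{\boldsymbol\lambda}-\boldsymbol\lambda(\Lambda)\|_2^2\le\sum_i(Z_{ii}-\Lambda_{ii})^2+2\sum_{i>j}\Lambda_{ij}^2\le2\|Z-\Lambda\|_F^2.$$

Put $f=\operatorname{tr}(|\Lambda|\Gamma)\ge0$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so independence gives $\mathbb E\|Z-\Lambda\|_F^2\le\mathbb Ef^2/r$. Two applications of Cauchy–Schwarz give

$$\mathbb Ef^2=\sum_iw_i\,\mathbb E[f\,\phi_i^\top\Gamma U\phi_i]\le\sum_i|w_i|\,\mathbb E\Bigl[f\sqrt{(U\phi_i)^\top\Gamma U\phi_i}\Bigr]\le(1+\eta)\sqrt{\mathbb Ef^2}.$$

Thus $\mathbb Ef^2\le(1+\eta)^2$, which proves the upper bound.

For two points with Gaussian kernel value $c\in(0,1)$,

$$\lambda_1=\tfrac12\Bigl(1-\eta+\sqrt{(1+\eta)^2-4\eta c^2}\Bigr).$$

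This function has nonzero derivative at $c$. Fourier features replace $c$ by an average of $r$ independent, bounded, nonconstant variables with mean $c$. The central limit theorem and the delta method give the normal limit.

**(b)** Let $n=m$ and $\gamma=1/(4\sqrt r)$. Take orthonormal vectors $e_0,e_1,g_1,\dots,g_N$ and features

$$\phi_i=\frac{e_0+\operatorname{sign}(w_i)\gamma e_1+g_i}{\sqrt{2+\gamma^2}}.$$

With $\alpha=2\gamma/(2+\gamma^2)$, we have $\Lambda=\alpha(e_0e_1^\top+e_1e_0^\top)+O(n^{-1/2})$ in operator norm. Hence $\lambda_1(\Lambda)=\alpha+O(n^{-1/2})$.

Write a unit vector in the span of $r$ features as $u=\sum_ic_i(e_0\pm\gamma e_1+g_i)$. Its components along the $g_i$ show that $\|c\|\le1$, so $|\langle u,e_1\rangle|\le\gamma\sqrt r=1/4$. Therefore $\lambda_1(P\Lambda P)\le\alpha/2+O(n^{-1/2})$. Since $\alpha/2>0.12/\sqrt r$, a sufficiently large $n$ proves the claim. ∎

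### A.3 Proof of Proposition 2

The dimension at least halves in each round, so there are at most $\ell$ rounds. Condition on the rounds before round $i$.

Apply Lemma 1(a), with $\gamma=1/s$, to $U_ia$ in the first batch. It gives $\widehat{\mathbb E}[U_iaa^\top U_i]\preceq(2/s)U_i$, and therefore $\operatorname{tr}\widehat\Sigma_i\le2d_i/s$. More than $d_i/2$ eigenvalues of $\widehat\Sigma_i$ are at least as large as the largest selected one. Thus

$$W_i\widehat\Sigma_iW_i\preceq(4/s)W_i.$$

Apply Lemma 1(a) on the same batch to $\|U_ia\|\,U_ib$. With $\Sigma_i=\mathbb E[\|U_ia\|^2U_ibb^\top U_i]$, it gives $\Sigma_i\preceq2\widehat\Sigma_i+I/s$. Hence $W_i\Sigma_iW_i\preceq(9/s)W_i$.

Now condition on the first batch. The vectors $u=U_ia$ and $v=W_ib$ meet the assumptions of Lemma 1(b) with $\gamma=9/s$. Therefore

$$\|\widehat H_i-U_iHW_i\|\le3/s.$$

Each of the three applications fails with probability at most $24se^{-\ell/10}$. A union bound over the rounds gives the stated probability.

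Because $H$ is symmetric,

$$\operatorname{sym}\bigl((2U_{i+1}+W_i)HW_i\bigr)=U_iHU_i-U_{i+1}HU_{i+1}.$$

These terms sum to $H$. Thus $\widehat H-H=\operatorname{sym}\sum_iZ_i$, where $Z_i=(2U_{i+1}+W_i)(\widehat H_i-U_iHW_i)$ has norm at most $6/s$. We have $Z_i=Z_iW_i$, and the $W_i$ are mutually orthogonal. Consequently,

$$\Bigl\|\sum_iZ_i\Bigr\|^2=\Bigl\|\sum_iZ_iZ_i^\top\Bigr\|\le36\ell/s^2.\qquad∎$$

### A.4 Proof of Theorem 1

If $s=0$, then $\|\Lambda\|\le1+\eta\le\rho$. Part (a) is immediate, (c) is vacuous, and Step 5 proves (b). Assume from now on that $s\ge1$, so that $r/(6\ell^3)\le s\le r/(3\ell^3)$. Let $d=\operatorname{rank}P\le\ell s$. Then $2d\le r\le N$, $d<2^\ell$, $\kappa\le\ell$ and $\ell\ge32$.

**Step 1: cost.** Steps 1–4 of the algorithm draw at most $\ell s+2\ell^3s\le r$ samples, and step 6 draws $2r$. We read the kernel column of each.

A Cholesky factorization of the landmark Gram matrix, skipping zero pivots, gives all $P\phi_i$ and $A$ in $O(Nr^2)$ operations. For a sampled $\phi$,

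$$B^\top\phi=\frac1{1+\eta}\sum_iw_i\langle\phi_i,\phi\rangle P\phi_i-AP\phi$$

costs $O(Nd)$ operations. There are at most $\ell^2$ inner rounds, each requiring $O((\ell s)^3)$ further operations. These rounds and the remaining eigendecompositions cost $O(r^3)$ in total.

Finally, $\widehat\lambda_i=0$ whenever $\lambda_i^*=\lambda_i(\Lambda_{\rm sub})=0$. This leaves at most $3r$ nonzero entries.

**Step 2: accuracy at each scale.** By (2), $\|QCQ\|\le1/s$ except with probability $24se^{-\ell/10}$. On this event, we prove inductively that

$$\|B\Pi_j\|\le\tau_j\quad(j\le\kappa),\qquad\|X_j\|\le\varepsilon\tau_j\quad(j<\kappa),\qquad\text{where }X_j=\Pi_jM\Pi_j-Y_j.\tag{5}$$

Initially $\|B\|\le1$. Condition on the earlier scales and suppose that $\|B\Pi_j\|\le\tau_j$. Then $\|a\|,\|b\|\le1$. Since $B=QB$,

$$\mathbb Eaa^\top=\tau_j^{-2}\Pi_jB^\top(QCQ)B\Pi_j\preceq I/s,\qquad\mathbb Eab^\top=\tau_j^{-1}\Pi_jB^\top L\Pi_j=\tau_j^{-1}\Pi_jM\Pi_j.$$

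The last matrix is symmetric, so Proposition 2 gives $\|X_j\|\le\varepsilon\tau_j$. Since $\tau_j\ge8\varepsilon$,

$$\|B\Pi_{j+1}\|^2\le\tau_j^2/8+\varepsilon\tau_j\le\tau_{j+1}^2.$$

This completes the induction. The total failure probability so far is at most

$$(24+72\ell^2)se^{-\ell/10}\le re^{-\ell/10}\le\delta/2.$$

**Step 3: an approximate factorization of $M$.** Regard $M$ and $S$ as operators on the range of $P$. Since $\Delta_jY_j\Pi_{j+1}=0$,

$$\Pi_jM\Pi_j-\Pi_{j+1}M\Pi_{j+1}=\Delta_jY_j\Delta_j+\operatorname{sym}\bigl(\Delta_jX_j(\Delta_j+2\Pi_{j+1})\bigr).\tag{6}$$

The operator $S$ preserves the range of each $\Delta_j$ and is at least $\tau_j/\sqrt8$ there. Using its pseudoinverse, define

$$F=\sum_{j<\kappa}S^+\Delta_jX_j\bigl(\tfrac12\Delta_j+\Pi_{j+1}\bigr).$$

The summands have mutually orthogonal ranges. By (5), each has norm at most $\sqrt8\,\varepsilon$. Hence

$$\|F\|\le\beta:=\sqrt{8\ell}\,\varepsilon\le17\ell/s.$$

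Summing (6) gives $M=S^2+SF+F^\top S+\Pi_\kappa M\Pi_\kappa$, that is,

$$M-(S+F)^\top(S+F)=\Pi_\kappa M\Pi_\kappa-F^\top F.$$

Both matrices on the right are positive semidefinite. Both have norm at most $\beta^2$, because $\tau_\kappa<8\varepsilon\le\beta$. Their difference therefore has norm at most $\beta^2$. Writing $|Z|=(Z^\top Z)^{1/2}$, the square root inequality gives

$$\bigl\|M^{1/2}-|S+F|\bigr\|\le\beta.$$

**Step 4: proof of (a).** Take polar decompositions $B=O_1M^{1/2}$ and $S+F=O_2|S+F|$, with $O_2$ orthogonal. Since $N-d\ge d$, we can choose $O_1$ to be an isometry from the range of $P$ into that of $Q$. For $O=O_1O_2^\top$,

$$\|B-OS\|\le\|B-O(S+F)\|+\|F\|\le2\beta.\tag{7}$$

The map $J(x,y)=x+Oy$ is an isometry. Relative to the ranges of $P$ and $Q$,

$$\frac{\Lambda-J\widehat\Lambda J^\top}{1+\eta}=\begin{pmatrix}0&(B-OS)^\top\\B-OS&QLQ\end{pmatrix}.$$

As $\|QLQ\|\le\|QCQ\|\le1/s$, this matrix has norm at most $2\beta+1/s\le35\ell/s\le210\ell^4/r$. This proves (a).

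**Step 5: proof of (b).** By (a) and Weyl's inequality, each interval in step 6 of the algorithm contains $\lambda_i(\Lambda)$. This proves (3). It also shows that

$$|\widehat\lambda_i-\lambda_i(\Lambda)|\le|\lambda_i(\Lambda_{\rm sub})-\lambda_i(\Lambda)|.$$

Independence gives $\mathbb E\|\Lambda_{\rm sub}-\Lambda\|_F^2\le(1+\eta^2)/r$. Replacing one sampled point changes $\|\Lambda_{\rm sub}-\Lambda\|_F$ by at most $\sqrt2/r$ or $\sqrt2\eta/r$, according to its dataset. By McDiarmid's inequality, this norm exceeds its mean by $t$ with probability at most $\exp(-rt^2/(1+\eta^2))$. Set this probability to $\delta/2$ and apply Hoffman–Wielandt to the symmetric matrices $\Lambda_{\rm sub}$ and $\Lambda$. The result is (4).

**Step 6: proof of (c).** By (a), $\mu_k\ge\lambda_k(\Lambda)-\rho$. Thus both $\mu_k$ and $\mu_k-\lambda_{k+1}(\Lambda)$ are at least $3g/4$. Put $\zeta=4\rho/(3g)\le1/3$.

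Let $V_0$ have the orthonormal columns $J(x_i,y_i)$, and let $V$ have the columns $v_i$. The eigenvector equation gives $y_i=(1+\eta)Sx_i/\mu_i$, so

$$V-V_0=(1+\eta)(B-OS)\,[x_1\ \cdots\ x_k]\operatorname{diag}(\mu_i^{-1}).$$

By (7), $\|V-V_0\|\le\zeta$. Let $E$ project onto the orthogonal complement of the leading eigenspace of $\Lambda$. Davis–Kahan gives $\|EV_0\|\le\zeta$. For every $c\in\mathbb R^k$, it follows that

$$\|Vc\|\ge\tfrac23\|c\|,\qquad\|EVc\|\le2\zeta\|c\|.$$

Hence $V$ has rank $k$ and $\sin\theta\le3\zeta=4\rho/g$.

Finally, $Bx_i=Lx_i-Ax_i$, and the coefficients of $Lx_i$ are $w_j\langle P\phi_j,x_i\rangle/(1+\eta)$. The vectors $x_i$ and $Ax_i$ lie in the landmark span. Each expansion therefore costs $O(Nd)$ operations. ∎

### A.5 Proof of Proposition 3

**(a)** In the first instance, all features are orthonormal, so $\lambda_1=1/n\le1/(60r)$. In the second, a uniformly random set of $n/(30r)$ points of $\mathcal D_X$ shares one feature, and distinct features remain orthogonal. Then $\lambda_1=1/(30r)$.

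Columns outside this set agree in the two instances. Fix the algorithm's randomness. The columns that it reads on the first instance meet the set with probability at most $1/10$. Otherwise it returns the same answer on both instances, and that answer cannot have error below $1/(120r)$ on both. The two success probabilities therefore sum to at most $11/10<4/3$.

**(b)** Take orthonormal features and $n=6r$. Then $6r$ eigenvalues equal $1/(6r)$, and at least $3r$ of them are estimated by zero. The error is at least $(3r)^{1/p}/(6r)$. ∎

### A.6 Proof of Theorem 2

We use the parameters of Section 5. Put $A=PLP$, $B=QLP$ and $D=QLQ$. Let $\nu(t)$ be the number of eigenvalues of $L$ above $t$. We first show that, for each fixed $t\in\mathcal T$,

$$\Pr\{\nu(t+12\varepsilon)\le c(t)\le\nu(t-12\varepsilon)\}\ge3/4.\tag{8}$$

**Step 1: the diagonal blocks.** Apply (2) at each level. Then apply Lemma 1(b) with $u=\sigma Q\phi$, $v=Q\phi$ and $\gamma=s^{-1/2}$. Except with probability $72se^{-\ell/10}\le0.072$,

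$$\|(I-P_j)C(I-P_j)\|\le1/p_j\ \text{ for all }j,\qquad\|\widehat D-D\|\le\varepsilon.\tag{9}$$

In that case $\|\overline D-D\|\le3\varepsilon/2$. Also, $\mathbb E\|\widehat A-A\|_F^2\le\varepsilon^2/\ell$, so $\|\widehat A-A\|\le\varepsilon$ except with probability $1/\ell$.

**Step 2: the off-diagonal block.** Condition on landmarks and $\widehat D$ satisfying (9). The errors $E_i=B_i-B$ are independent and centered. Their common matrix $\Sigma=\mathbb E[E_iE_i^\top]$ satisfies

$$\Sigma\preceq\sum_{j=0}^h\frac{p_j}{\ell s^2}\Delta_jC\Delta_j.$$

The $\Delta_j$ are mutually orthogonal, $\Delta_jC\Delta_j\preceq\Delta_j/p_j$, and $p_j\le s$. Hence

$$\|\Sigma\|\le\frac1{\ell s^2},\qquad\operatorname{tr}\Sigma\le\frac1{\ell s}.$$

Let $R=(t-\overline D)^{-1}$ on the range of $Q$. The rounding ensures that $\|R\|\le2/\varepsilon$. Let $\Pi$ project onto the range of $RB$. It is fixed under our conditioning and has rank at most $\ell\sqrt s$. For $F=\Pi(E_1+E_2)/2$,

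$$\mathbb E\|F\|_F^2=\tfrac12\operatorname{tr}(\Pi\Sigma)\le\frac{\varepsilon^2}2,\qquad\mathbb E\|E_1^\top RE_2\|_F^2=\operatorname{tr}(R\Sigma R\Sigma)\le\frac4{\varepsilon^2\ell^2s^3}=\frac{4\varepsilon^2}{\ell^2}.$$

By Markov's inequality, $\|F\|\le2\varepsilon$ and $\|E_1^\top RE_2\|\le\varepsilon$ except with probability $1/8+4/\ell^2$. Since $\ell\ge70$, the failure probabilities in Steps 1 and 2 sum to less than $1/4$.

**Step 3: the count is exact for a nearby matrix.** Define

$$A'=\widehat A+\operatorname{sym}(E_1^\top RE_2)-F^\top RF,\qquad L'=\begin{pmatrix}A'&(B+F)^\top\\B+F&\overline D\end{pmatrix}.$$

On the events above, $\|A'-A\|\le10\varepsilon$ and $\|L'-L\|\le12\varepsilon$. Since $\Pi RB=RB$, we have $F^\top RB=\frac12(E_1+E_2)^\top RB$. Expanding the products gives

$$A'-tP+(B+F)^\top R(B+F)=\widehat A-tP+\operatorname{sym}(B_1^\top RB_2).$$

The left side is the Schur complement of $\overline D-t$ in $L'-t$. By block elimination and Sylvester's law of inertia, $c(t)$ is exactly the number of eigenvalues of $L'$ above $t$. Weyl's inequality now proves (8).

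**Step 4: from counts to eigenvalues.** Repeat Algorithm 3 independently, taking the number of repetitions to be the smallest odd integer at least $8\log(4s/\delta)$. Let $\overline c(t)$ be the median count. Since $|\mathcal T|\le2s$, Hoeffding's inequality and a union bound show that all medians satisfy the inequalities in (8), with probability at least $1-\delta/2$.

Let $t_i$ be the largest $t\in\mathcal T$ with $\overline c(t)\ge i$, or $-1$ if there is none. If $\overline c(t)\ge i$, then $t<\lambda_i(L)+12\varepsilon$. Conversely, every grid point below $\lambda_i(L)-12\varepsilon$ has $\overline c(t)\ge i$. The grid has spacing $\varepsilon$ and $\|L\|\le1$, so

$$|t_i-\lambda_i(L)|\le13\varepsilon\quad\text{for all }i.$$

Put $\chi=\log(3r/\delta)$, and take $s$ to be the largest power of $16$ not exceeding $r/\chi^2$. Then $13\varepsilon\le104\chi^{3/2}r^{-3/4}$. If $r<\chi^2$, the choice $t_i=0$ satisfies the same error bound.

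Apply step 6 of Algorithm 2 with centers $(1+\eta)t_i$ and radius $104(1+\eta)\chi^{3/2}r^{-3/4}$. Step 5 of Appendix A.4 then gives both claimed bounds.

**Step 5: cost.** In one repetition, the landmarks, the samples for $\widehat D$, and the two batches at level $h$ comprise $4\ell s$ points. The operators $\widehat A,\widehat D,B_1,B_2$ are supported on their span. On its orthogonal complement, $\overline D$ is zero, with known multiplicity. Their Gram matrix costs $O(\ell^2s^2)$ evaluations. An ordered Cholesky factorization and the eigendecomposition of $\widehat D$ cost $O(\ell^3s^3)$ operations.

At level $j<h$, each of $2\ell s^2/p_j$ samples is compared with $2\ell p_j$ landmarks. This takes $O(\ell^2s^2)$ evaluations and $O(\ell^3s^2p_j)$ operations. Forming $\widehat A$ costs no more than level zero. Each of the $2s^{3/4}$ thresholds then takes $O(\ell^3s^2)$ operations in the eigenbasis of $\overline D$.

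One repetition thus uses $O(\ell^3s^2)$ evaluations and $O(\ell^3s^3)$ operations. Both $\ell$ and the number of repetitions are $O(\chi)$, and $s\le r/\chi^2$. Including the final subsample, the totals are $O(r^2)$ evaluations and $O(r^3)$ operations. The sequences $(t_i)$ and $\boldsymbol\lambda(\Lambda_{\rm sub})$ each have $O(r)$ constant pieces, so the output does too. ∎
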